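# Communication under Strong Asynchronism and Jamming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tchamkerten, Chandar, and Wornell determined how large a timing uncertainty a code of length $N$ can tolerate over a known discrete memoryless channel. The largest exponent, called the synchronization threshold, is $\max_x D(Q(\cdot|x)\|Q(\cdot|\star))$, where $\star$ is the idle input. We remove the assumption that the channel law is fixed and known. The channel is any finite arbitrarily varying channel. Its states are chosen, without cost constraint, by a jammer who knows the code but observes neither the message, nor a secret key, nor the outputs. Error probability is averaged over messages and keys.

The first result is a single-letter formula for the largest asynchronism exponent. It holds at every key rate and at every rate per codeword symbol below the synchronized random-code capacity, whether or not the jammer knows the starting time. The threshold is a min-max-min of divergences when there is no key, and a min-min-max when the key is long. Both obey a strong converse. The keyless threshold can lie strictly between zero and the keyed one, and closing the gap requires a key of positive rate.

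The second result gives the largest exponent at every fixed error level, for a growing number of messages. It shows that the strong converse can fail at positive rates.

**Keywords:** arbitrarily varying channel, asynchronous communication, jamming, secret key, sequential decoding, synchronization threshold.

## I. Introduction

A receiver that waits a long time for a short codeword must reject many false candidates. In the model of Tchamkerten, Chandar, and Wornell [1], a codeword of length $N$ starts at one of $e^{\alpha N}$ instants, and the false candidates come from i.i.d. noise of known law. Their main theorem identifies the supremum of the exponents $\alpha$ that permit reliable communication as

$$\max_x D\big(Q(\cdot|x)\,\|\,Q(\cdot|\star)\big). \tag{1}$$

The same threshold governs frame synchronization [2]. Chandar, Tchamkerten, and Tse [3] found the tradeoff between $\alpha$ and the rate per codeword symbol. Polyanskiy [4] proved a strong converse for this tradeoff and achieved it with universal codes, for which the channel is fixed but unknown. Second-order terms appear in [4], [5], and bounds for the rate per unit of expected delay appear in [6]. In all these works the idle outputs are i.i.d.

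Here a jammer chooses the channel law at each instant. He can disturb the codeword, and he can also make exponentially many attempts to imitate one while the transmitter is idle. We determine the threshold, and the tradeoff between rate, key rate, and asynchronism, for every finite channel of this kind. Formula (1) and the first-order tradeoff of [3], [4] are the case of a single state.

Section II gives the model and Section III the results. Section IV contains the proofs, and Section V lists what remains open.

## II. Problem formulation and background

The channel $Q(y|x,s)$ has finite input, state, and output alphabets $\mathcal X,\mathcal S,\mathcal Y$, and an idle symbol $\star\in\mathcal X$. Given the inputs and states, the outputs are independent. For a distribution $q$ on $\mathcal S$, put

$$Q_q(y|x)=\sum_s q(s)Q(y|x,s),\qquad W_q=Q_q(\cdot|\star).$$

Logarithms are natural, and $0\cdot\infty=0$.

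A code of length $N$ has $M\ge2$ messages and $K\ge1$ keys. The message $m$, the key $k$, and the starting time $\nu\in\{1,\dots,A\}$ are independent and uniform. The encoder maps $(m,k)$ to a word in $\mathcal X^N$, possibly using private randomness. This word is the input at times $\nu,\dots,\nu+N-1$, and the input is $\star$ at all other times. The decoder knows $k$ but not $\nu$. It consists of a stopping time $\tau\le A+N-1$ and a decision $\phi$ based on the outputs up to $\tau$.

Write $\mathbb P_{l,\mathbf s}$ for probability when $\nu=l$ and the state sequence is $\mathbf s\in\mathcal S^{A+N-1}$. The message and key remain random. We use two error criteria:

$$P_e=\max_{\mathbf s}\frac1A\sum_{l=1}^A\mathbb P_{l,\mathbf s}(\phi\ne m),$$

$$P_e^+=\max_{l,\mathbf s}\ \mathbb P_{l,\mathbf s}\big(\phi\ne m\ \text{ or }\ \tau\notin[l,l+N-1]\big).$$

Under $P_e$ the jammer does not know the starting time. Under $P_e^+$ he chooses it, and the decoder must stop during the transmission. Clearly $P_e\le P_e^+$.

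**Definition 1.** An $(r,\kappa,\alpha)$ *scheme* is a sequence of codes, one for each large $N$, with

$$A=\lceil e^{\alpha N}\rceil,\qquad K\le e^{\kappa N},\qquad \liminf_N \frac{\ln M}{N}\ge r.$$

Let $\alpha(r,\kappa)$ be the supremum of the $\alpha>0$ for which some scheme has $P_e\to0$. For $0<\varepsilon<1$, let $\alpha_\varepsilon(r,\kappa)$ be the supremum for which some scheme has $M\to\infty$ and $\limsup P_e<\varepsilon$. An empty supremum is zero.

**Definition 2.** The *synchronization threshold* at key rate $\kappa$ is $\alpha(0,\kappa)$. The value $\kappa=0$ means that there is no key.

For $A=1$ this is the arbitrarily varying channel of Blackwell, Breiman, and Thomasian [7]. Its capacity with unlimited key is

$$C=\max_P\min_q I(P,q),$$

where $I(P,q)$ is the mutual information of $Q_q$ with input law $P$. We assume $C>0$ throughout. Ahlswede [8] showed that polynomially many keys achieve $C$, and that the keyless capacity is either $0$ or $C$. We use the following criterion.

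**Fact (Csiszár and Narayan [9, Theorem 1]).** Call the channel *symmetrizable* if there are state laws $(q_x)_{x\in\mathcal X}$ such that $Q_{q_{x'}}(\cdot|x)=Q_{q_x}(\cdot|x')$ for all $x,x'$. If the channel is not symmetrizable, then every rate below $C$ is achieved on the synchronized channel by deterministic keyless codes whose average error probability tends to zero uniformly over state sequences.

The closest testing problem is that of Modak, Sangwan, Bakshi, Dey, and Prabhakaran [10], who extend the test of Fu and Shen [11] to two arbitrarily varying channels in one synchronized block. The keyed threshold below equals their Stein exponent with shared randomness, specialized to an alternative that ignores the input. Their problem involves no message, unknown starting time, or key rate. Imitating a transmitter by guessing its key goes back to Simmons [12], and keyless authentication over adversarial channels is studied in [13].

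## III. Results

For an input law $P$ and a state law $q$, define

$$F(P,q)=\sum_xP(x)\min_{q'}D\big(Q_q(\cdot|x)\|W_{q'}\big),$$

$$G(P,q)=\min_{q'}\sum_xP(x)D\big(Q_q(\cdot|x)\|W_{q'}\big).$$

These are the exponents of imitating a word that the jammer knows and a word that he does not know, respectively. Both are lower semicontinuous in $q$, and $G\ge\max\{F,I\}$. Write $I(P),F(P),G(P)$ for the minima over $q$.

**Theorem 1.** *For $0\le r<C$ and $\kappa\ge0$,*

$$\alpha(r,\kappa)=\sup_{P:\ I(P)>r}\ \min\big\{F(P)+\kappa,\ G(P)-r\big\}. \tag{2}$$

*Every smaller positive exponent is achieved by deterministic encoders with $P_e^+\to0$ and $\lim(\ln M)/N>r$.*

With one state, $F(P)=G(P)=\sum_xP(x)D(Q(\cdot|x)\|Q(\cdot|\star))$. Taking $r=0$ then recovers both assertions of [1, Theorem 1].

**Corollary 1.** *Let*

$$\alpha_{\rm det}=\min_q\max_x\min_{q'}D\big(Q_q(\cdot|x)\|W_{q'}\big),$$

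$$\alpha_{\rm key}=\min_q\min_{q'}\max_xD\big(Q_q(\cdot|x)\|W_{q'}\big).$$

*Then $\alpha(0,0)=\alpha_{\rm det}$, and $\alpha(0,\kappa)=\alpha_{\rm key}$ for $\kappa\ge\ln|\mathcal S|$. Moreover, codes with $A\ge e^{\alpha N}$ satisfy*

$$P_e\ge1-1/M-o(1)$$

*if $\alpha>\alpha_{\rm det}$ and $K=e^{o(N)}$, or if $\alpha>\alpha_{\rm key}$ and $K$ is arbitrary.*

### Example: antipodal signaling with hard decisions

We add a jammer to the quantized Gaussian example of [1]. Let $\mathcal X=\{-1,0,1\}$, $\star=0$, and $\mathcal S=\mathcal Y=\{-1,1\}$. The output has mean $ax+bs$, where $a,b>0$ and $a+b<1$. Let $D_\pm(u\|v)$ be the divergence between $\pm1$ variables with means $u$ and $v$.

For $P$ uniform on $\{-1,1\}$, the functions $I,F,G$ are convex and even in the mean of $q$. They are therefore minimized by the uniform $q$, where

$$I=G=D_\pm(a\|0),\qquad F=D_\pm(a\|\min\{a,b\}).$$

Against this $q$, no input law gives a larger value of any of the three. Hence $C=D_\pm(a\|0)$ and

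$$\alpha(r,\kappa)=\min\big\{D_\pm(a\|\min\{a,b\})+\kappa,\ C-r\big\}.$$

If $b<a$, then $0<\alpha_{\rm det}<\alpha_{\rm key}=C$. So Ahlswede's dichotomy does not extend to thresholds. The inequality "threshold $\ge$ capacity" of [1] also fails without a key.

If $b<a\le2b$, then $F(P)=0$ for every point mass $P$. The nearly constant codewords that approach (1) then no longer approach the threshold. $\square$

To state the second result, fix $r$ and $\kappa$, and call $(P,q)$ *$\alpha$-safe* if

$$I(P,q)>r,\qquad F(P,q)>\alpha-\kappa,\qquad G(P,q)>\alpha+r.$$

For a finitely supported distribution $\pi$ on input laws, put

$$e_\alpha(\pi)=\max_q\ \pi\{P:(P,q)\text{ is not }\alpha\text{-safe}\}.$$

**Theorem 2.** *For $0\le r<C$, $\kappa\ge0$, and $0<\varepsilon<1$,*

$$\alpha_\varepsilon(r,\kappa)=\sup\{\alpha>0:\ e_\alpha(\pi)<\varepsilon\text{ for some }\pi\}.$$

*The same value results if $P_e$ is replaced by $P_e^+$.*

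### Example: failure of the strong converse

Let $\mathcal X=\{\star,1\}$ and $\mathcal S=\{1,2\}$, and let the output reveal the state. In state 1 the input is erased with probability $1/2$ and is otherwise received intact. In state 2 the channel is binary symmetric, with capacity above $\frac12\ln2$ and finite divergence $\Delta$ between its rows. Then $C=\frac12\ln2$.

For $p=P(1)>0$, we have $F=G=\infty$ if $q(1)>0$, and $F=G=p\Delta$ otherwise. As $r\uparrow C$, the constraint $I(P)>r$ forces $p\to1/2$. Thus $\alpha(r,\kappa)\to\Delta/2-C$.

Choose $p_2>1/2$ whose mutual information in state 2 exceeds $C$, and let $\pi$ give equal mass to $p=1/2$ and $p=p_2$. For $\alpha<p_2\Delta-r$, the first law is safe when $q(1)>0$ and the second when $q(1)=0$. Hence, for $\varepsilon>1/2$ and $r$ near $C$,

$$\alpha_\varepsilon(r,\kappa)\ge p_2\Delta-r>\alpha(r,\kappa).\qquad\square$$

### A. Coding for jammed asynchronous channels

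The decoder looks for a window of outputs that is jointly typical with a codeword under some admissible $Q_q$. The codebook is chosen so that no state sequence is good at imitating many codewords at once. Up to subexponential factors, the false-alarm probability per window is then at most

$$Me^{-NG}+K^{-1}e^{-NF}.$$

The first term accounts for accidental resemblance to some codeword. The second accounts for aiming at one codeword and guessing its key. They give the two terms of (2).

Without a key, a short part of the message takes its place and is announced in a prefix, as in [8]. The new difficulty is that the receiver must read this prefix without knowing where it starts. A marker limits the timing error to about $\sqrt N$, and repetition makes the prefix insensitive to an error of that size.

### B. Expected delay

In [1], rate is measured by $\ln M/\mathbb E(\tau-\nu)^+$, and every such rate below capacity is achieved at some positive exponent. This also extends to jammed channels.

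**Corollary 2.** *Suppose $\kappa>0$ or $\alpha_{\rm det}>0$. For every $0\le r<C$ there are $\alpha>0$ and an $(r,\kappa,\alpha)$ scheme with $P_e^+\to0$ and*

$$\max_{l,\mathbf s}\mathbb E_{l,\mathbf s}(\tau-l)^+\le N+o(N).$$

## IV. Analysis

We prove a converse for $P_e$ and an achievability result for $P_e^+$, and then deduce the theorems. Standard estimates on types are taken from [14].

### A. Converse

A *response* consists of a state law $q$, output laws $(V_x)_{x\in\mathcal X}$, and a number $\lambda$. It is of one of three kinds.

| Kind | Output laws | $\lambda$ |
|---|---|---|
| (a) | $V_x=V$, for one arbitrary $V$ | $r$ |
| (b) | $V_x=W_{q'_x}$, for state laws $(q'_x)$ | $\alpha-\kappa$ |
| (c) | $V_x=W_{q'}$, for one state law $q'$ | $\alpha+r$ |

Given $\delta>0$, the response *covers* an input law $\hat P$ if

$$\sum_x\hat P(x)D\big(Q_q(\cdot|x)\|V_x\big)\le\lambda-2\delta.$$

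**Proposition 1 (Converse).** *Let $\alpha,\delta>0$. Let $\Gamma$ be a finite nonempty set of responses, and $\sigma$ a finitely supported distribution on state laws. Suppose that, for every $\hat P$,*

$$\sigma\{q:\text{some response in }\Gamma\text{ with state law }q\text{ covers }\hat P\}\ge p.$$

*If $A\ge e^{\alpha N}$, $\liminf(\ln M)/N\ge r$, and $\limsup(\ln K)/N\le\kappa$, then*

$$P_e\ge p(1-1/M)-o(1).$$

*The condition on $K$ is unnecessary if $\Gamma$ has no response of kind (b).*

*Proof.* Give the decoder all the outputs. It suffices to prove the bound for a random state sequence that is independent of the message, the key, the starting time, and the encoder's randomness.

*The jammer.* Form $T=\lfloor A/N^2\rfloor$ consecutive slots of length $N^2$, and fix the remaining states arbitrarily. Each slot contains $O=N^2-N+1$ windows of length $N$. The slots are treated independently, as follows.

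- With probability $1-1/N$, the slot is *plain*. Draw $q\sim\sigma$ and use i.i.d. states of law $q$.
- With probability $1/N$, draw a response from $\Gamma$ and a window, both uniformly. Run the encoder on a fresh uniform message and key to obtain a word $X'^N$. Use independent states, of law $q$ outside the window. At position $i$ of the window use the law $q$, $q'_{X'_i}$, or $q'$, for kinds (a), (b), or (c) respectively.

Order $\Gamma$. For a word $x^N$ and a state law $q$, *select* the first response with state law $q$ that covers the type of $x^N$, if there is one. Let $\mathcal G$ be the event that the transmitted word $X^N$ lies inside a plain slot, a response is selected for $X^N$ and that slot's $q$, and

$$\prod_{i=1}^NQ_q(Y_{\nu+i-1}|X_i)\le e^{N(\lambda-\delta)}\prod_{i=1}^NV_{X_i}(Y_{\nu+i-1}). \tag{3}$$

Given $X^N$ and $q$, the log-likelihood ratio in (3) is a sum of independent terms with total mean at most $N(\lambda-2\delta)$. The terms are almost surely bounded by a constant depending only on $\Gamma$ and the channel, since the relevant divergences are finite. Also, the word lies inside a slot with probability $TO/A\to1$. Chebyshev's inequality therefore gives, uniformly in $m,k$,

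$$g_{m,k}:=\mathbb P(\mathcal G\mid m,k)\ge p-o(1). \tag{4}$$

We now bound the probability of correct decoding on $\mathcal G$.

*Kind (a).* Condition on $k$, on $\nu$, on the slot being plain with law $q$, and on the outputs outside the transmission. The message is still uniform, and the decoder partitions $\mathcal Y^N$ into sets $\mathcal D_m$. By (3), a given response of kind (a) contributes at most

$$\frac1M\sum_me^{N(r-\delta)}V^N(\mathcal D_m)=\frac{e^{N(r-\delta)}}{M}=o(1).$$

There are finitely many such responses.

*Kinds (b) and (c).* Fix $k$. Let $\mu$ be the output law of one slot under idle input. Given $m$ and that the word lies in a specified slot, let $\rho_m(z)$ be the probability that this slot has output $z$ and that $\mathcal G$ occurs with kind (b) or (c).

Let $E(x^N|m,k)$ be the encoder's law and $\bar E$ its average over messages and keys. For a response $j$, a word $x^N$, and a window $o$, let $R_{j,x^N,o}$ be the product law with factors $V_{x_i}$ in the window and $W_q$ outside it. Summing over responses of kinds (b) and (c), we have

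$$\rho_m\le\sum_j e^{N(\lambda_j-\delta)}\frac1O\sum_{o,x^N}E(x^N|m,k)R_{j,x^N,o}$$

by (3), and

$$\mu\ge\frac1{N|\Gamma|}\sum_j\frac1O\sum_{o,x^N}\bar E(x^N)R_{j,x^N,o}$$

by the construction of the jammer. For kind (b), use $E(\cdot|m,k)\le MK\bar E$. For kind (c), the law $R_{j,x^N,o}$ does not depend on $x^N$. It follows that $\rho_m\le B\mu$, where

$$B=N|\Gamma|\max\big\{MKe^{N(\alpha-\kappa-\delta)},\ e^{N(\alpha+r-\delta)}\big\}.$$

The first entry is omitted if kind (b) is absent. The hypotheses imply $B/(MT)\to0$.

Let $\mathbb E_0$ denote expectation when all inputs are idle, so that the slot outputs $Z_1,\dots,Z_T$ are i.i.d. with law $\mu$. Put

$$U_m=\sum_{t=1}^T\frac{\rho_m(Z_t)}{\mu(Z_t)}.$$

Then $\mathbb E_0U_m\le Tg_{m,k}$ and $\operatorname{Var}_0U_m\le TB$.

The word lies in a specified slot with probability $O/A\le1/T$, and the other slots are then independent of it with law $\mu$. So the probability of correct decoding on this part of $\mathcal G$ is at most $\mathbb E_0U_\phi/(MT)$. Pointwise,

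$$U_\phi\le T\max_mg_{m,k}+\Big(\sum_m(U_m-\mathbb E_0U_m)^2\Big)^{1/2}.$$

Jensen's inequality gives

$$\frac{\mathbb E_0U_\phi}{MT}\le\frac{\max_mg_{m,k}}{M}+\sqrt{\frac B{MT}}.$$

Combining all kinds, the error probability given $k$ is at least

$$\frac1M\Big(\sum_mg_{m,k}-\max_mg_{m,k}\Big)-o(1),$$

uniformly in $k$. Now apply (4). $\blacksquare$

The division into slots follows [1]. Truncation followed by a second-moment estimate is familiar from channel resolvability [15].

The next lemma reduces all codeword types to finitely many input laws, even when some divergences are infinite.

**Lemma 1.** *Let $0\le r<C$ and $0<\alpha'<\alpha$. There are $\delta>0$, a finite set $\mathcal N$ of input laws, and a map $\hat P\mapsto P'\in\mathcal N$ with the following property. If $(P',q)$ is not $\alpha'$-safe, then one response with state law $q$ covers every $\hat P$ mapped to $P'$.*

*Proof.* Choose $\theta>0$ and then $\eta>0$ so small that $\gamma=(1+\eta)/(1-\theta)$ satisfies

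$$(\gamma-1)(\alpha'+r)<\alpha-\alpha',\qquad \gamma(r-\theta C)<r.$$

The second inequality is possible because $r-\theta C<(1-\theta)r$. Let $2\delta$ be the smaller of the two gaps.

Fix an integer $n_0\ge|\mathcal X|/\eta$ and a law $P^*$ with $I(P^*)=C$. Let $P(x)$ be proportional to $\lceil n_0\hat P(x)\rceil$, and put $P'=(1-\theta)P+\theta P^*$. Only finitely many $P'$ arise, and

$$\hat P\le(1+\eta)P\le\gamma P'.$$

Write $D_x=D(Q_q(\cdot|x)\|V_x)$. If $I(P',q)\le r$, take kind (a), with $V$ the output law of $P'$ through $Q_q$. Since $\sum_xP^*(x)D_x\ge I(P^*,q)\ge C$, we have

$$r\ge(1-\theta)\sum_xP(x)D_x+\theta C.$$

Thus $\sum_x\hat P(x)D_x\le\gamma(r-\theta C)\le r-2\delta$.

If $F(P',q)\le\alpha'-\kappa$, take kind (b) with the minimizing $q'_x$. Then $\sum_x\hat P(x)D_x\le\gamma(\alpha'-\kappa)\le\alpha-\kappa-2\delta$.

Otherwise $G(P',q)\le\alpha'+r$. Take kind (c) with the minimizing $q'$. Then $\sum_x\hat P(x)D_x\le\gamma(\alpha'+r)\le\alpha+r-2\delta$. $\blacksquare$

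### B. Achievability

Fix an input law $P$, a compact set $\mathcal Q$ of state laws, and $\eta>0$. Say that $y^n$ *matches* $x^n$ if their joint type is within $L_1$ distance $\eta$ of $P(x)Q_q(y|x)$ for some $q\in\mathcal Q$.

**Lemma 2 (miss and false alarm).** *Let $I_0,F_0,G_0$ be real numbers with $I_0<I(P,q)$, $F_0<F(P,q)$, and $G_0<G(P,q)$ for all $q\in\mathcal Q$. There are $\eta,\beta>0$ such that the following hold for all large $n$ and all $s^n$, with $X^n$ i.i.d. of law $P$.*

1. *If the type of $s^n$ lies in $\mathcal Q$, the output for input $X^n$ fails to match $X^n$ with probability at most $e^{-\beta n}$.*
2. *Any fixed $y^n$ matches $X^n$ with probability at most $e^{-nI_0}$.*
3. *The idle output matches any fixed $x^n$ with probability at most $e^{-nF_0}$.*
4. *The idle output matches an independent $X^n$ with probability at most $e^{-nG_0}$.*

*Proof.* In part 1, the joint type has mean $P(x)Q_q(y|x)$, where $q$ is the type of $s^n$. Hoeffding's inequality gives the claim for any $\eta>0$.

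In parts 2, 3, and 4, a given joint type $J$ has probability at most $e^{-nD(J\|J')}$, where $J'(x,y)$ is respectively

$$P(x)J_Y(y),\qquad J_X(x)W_{q'_x}(y),\qquad P(x)W_{q'}(y).$$

Here $q'$ is the type of $s^n$, and $q'_x$ is its type on the positions where $x_i=x$. The first bound is the usual conditional type estimate. The second follows by applying Lemma 4 of the Appendix to each of these sets of positions. The third is the product of the first bound and Lemma 4 applied to $J_Y$.

The three divergences are lower semicontinuous in $J$ and the auxiliary state laws. At $J=P(x)Q_q(y|x)$ they are at least $I(P,q)$, $F(P,q)$, and $G(P,q)$. By compactness, for small $\eta$ their minima over the matching region strictly exceed $I_0$, $F_0$, and $G_0$. Sum over the polynomially many types. $\blacksquare$

Now take finitely many pairs $(P,\mathcal Q)$ satisfying Lemma 2 with common $I_0,F_0,G_0,\beta$. Assign one pair $(P_k,\mathcal Q_k)$ to each $k\in\{1,\dots,L\}$. Matching a word with index $k$ always refers to this pair.

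**Lemma 3 (codebook).** *For all large $n$ and all $M_0,L\ge1$, there are words $u(m,k)\in\mathcal X^n$, $m\le M_0$, $k\le L$, with the following properties for every $s^n$. In (i) and (iii), $(m,k)$ is uniform.*

*(i) With input $u(m,k)$, the probability that the type of $s^n$ lies in $\mathcal Q_k$ and the output fails to match $u(m,k)$ is at most*

$$2e^{-\beta n}+n^2/(M_0L). \tag{5}$$

*(ii) With idle input,*

$$\sum_{m,k}\mathbb P\big(Y^n\text{ matches }u(m,k)\big)\le2M_0Le^{-nG_0}+n^2e^{-nF_0}. \tag{6}$$

*(iii) For $0\le d<n$, let the input be $d$ idle symbols followed by the first $n-d$ symbols of $u(m,k)$. The output matches some $u(m',k)$ with $m'\ne m$ with probability at most*

$$2M_0e^{-nI_0}+n^2/L. \tag{7}$$

*Proof.* If $Z_j\in[0,b]$ are independent, then $\mathbb Ee^{Z_j/b}\le e^{2\mathbb EZ_j/b}$. Markov's inequality gives

$$\mathbb P\Big(\sum_jZ_j>2\sum_j\mathbb EZ_j+bn^2\Big)\le e^{-n^2}. \tag{8}$$

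Draw the words independently, with $u(m,k)$ i.i.d. of law $P_k$. Fix $s^n$ and $d$.

For (i), apply (8) to the miss probabilities of the words whose $\mathcal Q_k$ contains the type of $s^n$. Take $b=1$ and use part 1 of Lemma 2.

For (ii), apply (8) to the summands of (6). Part 3 allows $b=e^{-nF_0}$, and part 4 bounds their means.

For (iii), let $Z_k\in[0,1]$ be the stated probability given $k$ and the codebook. These variables are independent. For $m'\ne m$, the word $u(m',k)$ is independent of the output, so part 2 gives $\mathbb EZ_k\le M_0e^{-nI_0}$.

The probability that any required inequality fails is at most $(n+2)|\mathcal S|^ne^{-n^2}<1$. $\blacksquare$

**Proposition 2 (Achievability).** *If $\alpha>0$ and $e_\alpha(\pi)<1$, there is an $(r,\kappa,\alpha)$ scheme with deterministic encoders such that*

$$\lim\frac{\ln M}N>r,\qquad \limsup P_e^+\le e_\alpha(\pi).$$

*Proof.* For $P$ in the support of $\pi$, the set $\mathcal U_P$ of $q$ for which $(P,q)$ is $\alpha$-safe is relatively open. Around each $q$, choose a closed ball contained in every $\mathcal U_P$ that contains $q$. Finitely many of their interiors cover the simplex. Let $\mathcal Q_P$ be the union of those chosen balls that lie in $\mathcal U_P$. It is compact, and

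$$\pi\{P:q\notin\mathcal Q_P\}\le e_\alpha(\pi)\quad\text{for every }q.$$

By lower semicontinuity, we can choose $r_1>r$ and common constants in Lemma 2 with

$$I_0>r_1,\qquad F_0>\alpha-\kappa,\qquad G_0>\alpha+r_1. \tag{9}$$

Apply Lemma 3 with $M_0=\lceil e^{r_1n}\rceil$, assigning $(P,\mathcal Q_P)$ to a fraction $\pi(P)+O(1/L)$ of the indices. In both cases below $L\to\infty$. By (5), uniformly in the states,

$$\mathbb P\big(\text{the output of }u(m,k)\text{ fails to match }u(m,k)\big)\le e_\alpha(\pi)+o(1). \tag{10}$$

The decoder examines the candidate starting times $l'=1,\dots,A$ in order, each at time $l'+N-1$. It stops at the first accepted candidate, breaking ties arbitrarily. If none is accepted, it guesses at time $A+N-1$. Fix the true start $l$ and the state sequence, and write $d=l-l'$.

*Case I: $\kappa>0$.* Take $n=N$ and $L=K=\lfloor e^{\kappa N}\rfloor$. Send $u(m,k)$. Accept a candidate and declare $m'$ if its outputs match $u(m',k)$.

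Candidates with $d\ge N$ see only idle inputs. Averaging (6) over the key, the probability that any is accepted is at most

$$A\big(2M_0e^{-NG_0}+N^2e^{-NF_0}/K\big)=o(1).$$

By (7), the probability that a wrong message matches for some $0\le d<N$ is at most

$$N\big(2M_0e^{-NI_0}+N^2/K\big)=o(1).$$

Outside these events and the event in (10), the decoder stops in $[l,l+N-1]$ with the correct message.

*Case II: $\kappa=0$.* The message is now the pair $(m,k)$.

Since $e_\alpha(\pi)<1$, every $q$ has some $P$ with $F(P,q)>\alpha>0$. Hence the uniform input law $P_{\rm u}$ satisfies $F(P_{\rm u},q)>0$ for all $q$, and so $F(P_{\rm u})>0$. The channel is therefore not symmetrizable. Indeed, symmetrizing laws would give $Q_{q_\star}(\cdot|x)=W_{q_x}$ for all $x$, and thus $F(P_{\rm u},q_\star)=0$.

Put

$$\ell=\lceil N^{1/2}\rceil,\qquad h=\lceil N^{1/3}\rceil,\qquad n=N-2\ell(h+1).$$

By the Fact, there is a synchronized code $v(1),\dots,v(L)$ of length $h$, with $L\ge e^{Ch/2}$ and average error at most $\epsilon_h\to0$ for all states. Since $L(1-\epsilon_h)\le|\mathcal X|^h$, we have $\ln L=\Theta(N^{1/3})$.

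Fix $0<f<F(P_{\rm u})$. Apply Lemmas 2 and 3 again, at length $\ell$, with input law $P_{\rm u}$, all state laws admissible, constants $(-1,f,-1)$, and one word per index. This gives *markers* $w(1),\dots,w(L)$. Their average miss probability tends to zero uniformly in the states, and an idle output matches any given marker with probability at most $e^{-f\ell}$.

The codeword for $(m,k)$ consists of:

1. the marker $w(k)$;
2. the word $v(k)$, with each symbol repeated in a run of length $2\ell$;
3. $\ell$ idle symbols;
4. the word $u(m,k)$.

Its length is $N$, and $\ln(M_0L)/N\to r_1$.

For each candidate, the decoder takes one output from the second half of each presumed run, namely the one whose absolute time is a multiple of $\ell$. It decodes these $h$ samples to an index $\hat k$. It accepts and declares $(\hat m,\hat k)$ if the candidate's first $\ell$ outputs match $w(\hat k)$ and its last $n$ outputs match $u(\hat m,\hat k)$.

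There are three ranges of $d$.

- **$d\ge N$.** The last $n$ outputs are idle. By (6) and (9), the probability that any such candidate is accepted is at most
$$A\big(2M_0Le^{-nG_0}+n^2e^{-nF_0}\big)=o(1),$$
because $n/N\to1$ and $L=e^{o(N)}$.

- **$\ell\le d<N$.** The first $\ell$ outputs are idle. The probability that any such candidate is accepted is at most $NLe^{-f\ell}=o(1)$.

- **$0\le d<\ell$.** The second half of each presumed run lies inside the corresponding true run. The first true run contains two multiples of $\ell$, and successive samples are $2\ell$ apart. So these candidates use at most two sets of sampling times, neither of which depends on the message. With probability at least $1-2\epsilon_h$, all of them obtain $\hat k=k$. Because of the $\ell$ idle symbols, their last $n$ inputs have the form in Lemma 3(iii). The probability that any of them matches $u(m',k)$ with $m'\ne m$ is therefore at most
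$$\ell\big(2M_0e^{-nI_0}+n^2/L\big)=o(1).$$

At $d=0$, the marker matches with probability $1-o(1)$, and (10) applies to the last $n$ outputs. A union bound gives $P_e^+\le e_\alpha(\pi)+o(1)$. $\blacksquare$

### C. Proofs of the theorems and corollaries

*Proof of Theorem 1.* If $\alpha>0$ is below the right side of (2), some $P$ is $\alpha$-safe against every $q$. Apply Proposition 2 with $\pi$ concentrated on $P$.

If $\alpha$ is above the right side, choose $\alpha'$ strictly between them and apply Lemma 1. Every $P'\in\mathcal N$ has a state law $q(P')$ against which it is not $\alpha'$-safe. Let $\sigma$ be the law of $q(P')$ for uniform $P'\in\mathcal N$, and let $\Gamma$ consist of the corresponding responses. Proposition 1 applies with $p=1/|\mathcal N|$ and gives $\liminf P_e\ge1/(2|\mathcal N|)$. $\blacksquare$

*Proof of Theorem 2.* Achievability follows from Proposition 2.

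For the converse, let $\alpha>\alpha'$ both exceed the stated supremum, and take $\mathcal N$ from Lemma 1. Consider the game with rows $P'\in\mathcal N$, columns $q$, and payoff the indicator that $(P',q)$ is not $\alpha'$-safe. It has finitely many distinct columns. Against every distribution on the rows, some column earns at least $\varepsilon$. By the finite minimax theorem, some finitely supported $\sigma$ earns at least $\varepsilon$ against every row.

Let $\Gamma$ contain the response from Lemma 1 for each unsafe pair in $\mathcal N\times\operatorname{supp}\sigma$. Proposition 1 applies with $p=\varepsilon$. Since $M\to\infty$, it gives $\liminf P_e\ge\varepsilon$. $\blacksquare$

*Proof of Corollary 1.* Every $P$ of full support has $I(P)>0$. Otherwise some $Q_q$ would have identical rows, contradicting $C>0$.

Since $F\le G$, Theorem 1 gives $\alpha(0,0)=\sup_{I(P)>0}F(P)$. For the uniform state law $q_{\rm u}$, we have $W_{q_{\rm u}}\ge W_{q'}/|\mathcal S|$ for every $q'$. Hence $G\le F+\ln|\mathcal S|$, and $\alpha(0,\kappa)=\sup_{I(P)>0}G(P)$ for $\kappa\ge\ln|\mathcal S|$.

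The function $D(Q_q(\cdot|x)\|W_{q'})$ is convex and lower semicontinuous in $(q,q')$, and so is its minimum over $q'$ as a function of $q$. Lemma 5 of the Appendix identifies the two suprema as $\alpha_{\rm det}$ and $\alpha_{\rm key}$.

For the last assertion, take $r=\kappa=0$. If $\alpha>\alpha_{\rm det}$, the minimizers defining $\alpha_{\rm det}$ give one response of kind (b) that covers every input law for small $\delta$. If $\alpha>\alpha_{\rm key}$, the same holds with kind (c). Apply Proposition 1 with $p=1$. $\blacksquare$

*Proof of Corollary 2.* Choose $P$ with $I(P)>r$ and, if $\kappa=0$, with $F(P)>0$. Since $I$ and $F$ are concave and nonnegative, a capacity-achieving law mixed with a little of a law with positive $F$ will do. As $G(P)\ge I(P)$, this $P$ is $\alpha_1$-safe against all $q$ for some $\alpha_1>0$.

Use the codes of Proposition 2 for $\alpha_1$, but operate at an exponent $0<\alpha<\min\{\alpha_1,\beta,r_1\}$. The miss probability (5) is then $o(1/(A+N))$. In Case I this already proves the claim.

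In Case II, let $t_0$ be the first time at which the last $n$ outputs match any $u(m',k')$. Make the decoder stop at time $t_0+N$ if it has not stopped earlier. By (6), $t_0\ge l$ with probability $1-o(1)$, so $P_e^+$ still vanishes. Unless the event in (5) occurs, $\tau<l+2N$. Therefore

$$\mathbb E_{l,\mathbf s}(\tau-l)^+\le N+2NP_e^++o(1).\qquad\blacksquare$$

## V. Concluding remarks

Over a synchronized channel, a key of vanishing rate is as good as an unlimited one. Under strong asynchronism, the jammer has time to try exponentially many keys, and the key rate enters the fundamental limit through the term $F(P)+\kappa$.

We have not treated jammers who observe the outputs or obey cost constraints. We also do not determine the best exponent at a positive rate per unit of expected delay. Corollary 2 shows only that it is positive below $C$ when $\kappa>0$ or $\alpha_{\rm det}>0$.

## VI. Appendix

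**Lemma 4.** *Under idle input and a state sequence $s^n$ of type $q$, the output has type $V$ with probability at most $e^{-nD(V\|W_q)}$.*

*Proof.* The probability is zero unless $V\ll W_q$. In that case, put $g=V/W_q$ on the support of $W_q$ and $g=0$ elsewhere. On the event in question, $\prod_ig(Y_i)=e^{nD(V\|W_q)}$. By independence and the arithmetic-geometric mean inequality,

$$\mathbb E\prod_ig(Y_i)=\prod_i\sum_yQ(y|\star,s_i)g(y)\le\Big(\sum_yW_q(y)g(y)\Big)^n=1.$$

Apply Markov's inequality. $\blacksquare$

The last lemma is a standard minimax statement, in a form that allows infinite values.

**Lemma 5.** *Let $\psi_x$, $x\in\mathcal X$, be convex, lower semicontinuous, $[0,\infty]$-valued functions on a compact convex set. Then*

$$\sup_P\min_v\sum_xP(x)\psi_x(v)=\min_v\max_x\psi_x(v),$$

*and the supremum may be restricted to laws of full support.*

*Proof.* The inequality $\le$ is immediate. Let $t>0$ be smaller than the right side. The set

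$$Z=\{z\in\mathbb R^{\mathcal X}:\text{ for some }v,\ z_x\ge\psi_x(v)\text{ for all }x\}$$

is closed, convex, and closed under increasing coordinates. It does not contain $(t,\dots,t)$. Separation gives a law $P$ with $\sum_xP(x)z_x\ge t$ on $Z$. If $Z$ is empty, take any $P$.

Let $P_\theta=(1-\theta)P+\theta P_{\rm u}$, where $P_{\rm u}$ is uniform. For each $v$, either some $\psi_x(v)$ is infinite or $(\psi_x(v))_x\in Z$. In both cases $\sum_xP_\theta(x)\psi_x(v)\ge(1-\theta)t$. Let $\theta\downarrow0$ and let $t$ increase to the right side. $\blacksquare$
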